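# Height Models, Nonnegative Dual Factors, and a Dichotomy for Approximate Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study integer-valued models with a convex gradient interaction in a confining field, and prove that their complexity is governed by the sign of the Fourier transform of the edge factor. If the transform is nonnegative, the dual normal factor graph carries a probability density. We then obtain a polynomial-time sampler and an FPRAS for the partition function, on all graphs of bounded degree, at every temperature, and in every fixed positive field. This direction assumes the FKG property for absolute heights, which holds for the discrete Gaussian and solid-on-solid models. If the transform is negative at a single point, approximating the partition function is #BIS-hard, even for quadratic fields and bounded degree. For Lipschitz functions in which a unit step has weight $\lambda$, the threshold is exactly $\lambda=1/2$.

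## 1 Introduction

The dual of a normal factor graph (NFG) is obtained by taking the Fourier transform of every factor. Molkaraie (2020) showed that primal and dual marginals determine each other through local mappings, and observed that the dual is a probability distribution only when the transformed factors are nonnegative. His main example is the ferromagnetic Ising model in a positive field, whose dual is sampled by the subgraphs-world process of Jerrum and Sinclair (1993).

For larger alphabets, the computational meaning of a nonnegative dual is unclear. The ferromagnetic Potts model has one, yet its partition function is #BIS-hard to approximate (Goldberg and Jerrum, 2012). Here #BIS is the problem of counting independent sets in bipartite graphs (Dyer et al., 2004).

In this paper we consider height models, whose variables are integers and whose interaction is a convex function of the difference across an edge. We prove that, within a class containing the standard examples, the existence of the dual density is exactly the boundary between efficient approximation and #BIS-hardness. The algorithm is a Gibbs sampler in the primal domain. The dual enters only in the analysis, where a local mapping bounds primal covariances.

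To our knowledge, no polynomial-time algorithm valid at all temperatures was known for these models on general bounded-degree graphs. Samplers for lattice Gaussians require a wide distribution (Gentry et al., 2008), which here means high temperature. Polymer methods require a convergent expansion (Helmuth et al., 2020; Jenssen et al., 2020). The closest work to ours is probabilistic: the covariance duality of van Engelenburg and Lis (2023), and the FKG inequality for absolute heights of Lammers and Ott (2021). Other sources are credited where they are used.

Sections 2 and 3 define the two models and state the theorem. Sections 4–6 give the algorithm, and Section 7 proves hardness.

## 2 THE PRIMAL MODEL

Let $\mathcal G=(V,E)$ be a connected graph with $n$ vertices, maximum degree at most $\Delta$, and graph distance $d$. Parallel edges are allowed. The primal probability mass function (PMF) on $\mathbb Z^V$ is

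$$\pi_{\rm p}(x)=\frac1Z\prod_{uv\in E}\psi(x_u-x_v)\prod_{v\in V}\phi_v(x_v).\tag{1}$$

All factors are even, nonnegative, and equal to $1$ at $0$. The edge factor $\psi$ is fixed and has polynomial-time computable values. The *fields* $\phi_v$ are part of the input. They vanish outside $[-M,M]$ for some $M\ge1$, and are given as tables of rationals.

We call the interaction *convex* if $0<\psi(1)<1$ and $-\log\psi$ is convex, with the value $+\infty$ allowed. A kernel $K$ is *TP2* if

$$K(a,b)K(a',b')\ge K(a,b')K(a',b)\qquad\text{for }a\le a',\ b\le b'.$$

Convexity implies that $\psi(a-b)$ is TP2, so (1) satisfies the FKG lattice condition.

We call a convex interaction *foldable* if $\psi(a-b)+\psi(a+b)$ is TP2 on the nonnegative integers. This is the FKG lattice condition for the absolute heights on a single edge. It holds whenever $\psi>0$ and the second differences of $-\log\psi$ are nonincreasing on the nonnegative integers (Lammers and Ott, 2021, Theorem 2.8).

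Our examples are the following.

- The factor $\psi(k)=e^{-\beta|k|^p}$ is convex for $p\ge1$ and foldable for $1\le p\le2$. The cases $p=1$ and $p=2$ are the solid-on-solid and discrete Gaussian models.
- The *Lipschitz model* has $\psi(\pm1)=\lambda\in(0,1)$ and $\psi(k)=0$ for $|k|\ge2$. Its folded kernel is tridiagonal, with consecutive principal minors $2-4\lambda^2$ and $1-\lambda^2$. Hence it is foldable for $\lambda\le1/\sqrt2$.

## 3 THE DUAL MODEL

Write $\tilde f(\theta)=\sum_kf(k)e^{-\mathrm ik\theta}$. Orient the edges arbitrarily. The dual NFG has a variable $\tilde y_e\in\mathbb R/2\pi\mathbb Z$ on each edge. These determine the net outflow $\tilde x_v$ at each vertex. The dual global function is

$$\pi_{\rm d}(\tilde y)=\frac1Z\prod_{e\in E}\tilde\psi(\tilde y_e)\prod_{v\in V}\tilde\phi_v(\tilde x_v).\tag{2}$$

When its factors are nonnegative, it is a probability density with respect to the uniform distribution (see Proposition 1).

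For the Ising model, the field is positive exactly when its transform is positive. Accordingly, for $0<\kappa\le1$ we call a field $\phi$ *$\kappa$-positive* if

$$\tilde\phi\ge\kappa\qquad\text{and}\qquad\phi(k+j)\le\kappa^{-1}e^{-\kappa j^2}\phi(k)\quad\text{for all }k,j\ge0.\tag{3}$$

The second condition only controls the tails, and $\phi$ need not be unimodal. The field that pins a vertex to $0$ satisfies (3).

A field is *quadratic* if it has the form $e^{-mk^2}\mathbf 1[|k|\le M']$ with $m>0$. By Poisson summation, for every $m>0$ there is a $\kappa$ such that these fields are $\kappa$-positive for all large $M'$.

**Theorem.** *Let $\psi$ be a convex interaction.*

**(a)** *Suppose that $\psi$ is foldable and $\tilde\psi\ge0$. Fix any $\Delta$ and $\kappa$. For graphs of maximum degree $\Delta$ with $\kappa$-positive fields, there is a fully polynomial randomized approximation scheme (FPRAS) for $Z$. Moreover, $\pi_{\rm p}$ can be sampled within total variation distance $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

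**(b)** *Suppose that $\tilde\psi(\theta)<0$ for some $\theta$. Then there are $\Delta$ and $\kappa$ such that approximating $Z$ is #BIS-hard on graphs of maximum degree $\Delta$ with quadratic $\kappa$-positive fields.*

For the Lipschitz model $\tilde\psi(\theta)=1+2\lambda\cos\theta$. Thus (a) applies for $\lambda\le1/2$ and (b) for $\lambda>1/2$.

For $1\le p\le2$, the factor $e^{-\beta|k|^p}$ is a mixture of Gaussians, so (a) applies at every $\beta>0$. For $p>2$ and small $\beta$, part (b) applies. Indeed, $\tilde\psi\ge0$ would imply $1-\psi(2)\le4(1-\psi(1))$, which then fails.

In Sections 4–6 we assume the hypotheses of (a). There, $c$ and $C$ denote positive constants depending only on $\psi(1)$, $\Delta$ and $\kappa$, whose values may change from line to line.

## 4 MARGINALS AND COVARIANCES IN THE TWO DOMAINS

We need room to weaken the field. By (3), there is $s_0=s_0(\kappa)>0$ such that, for $0\le s\le s_0$, each tilted field $\phi_v(k)e^{s|k|}$ is at most $Ce^{-ck^2}$ and has transform at least $\kappa/2$. This section uses only these two bounds, so it applies to all the tilted models.

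For a function $F$ of the variables in $I\subseteq V$, define

$$F^\sharp(\tilde x_I)=\sum_{x_I}F(x_I)\prod_{v\in I}\frac{\phi_v(x_v)e^{\mathrm ix_v\tilde x_v}}{\tilde\phi_v(\tilde x_v)}.$$

The following is the mapping of Molkaraie (2020), written for several variables.

**Proposition 1.** $\mathrm E_{\rm p}[F]=\mathrm E_{\rm d}[F^\sharp]$.

*Proof.* Substitute $\psi(k)=\int\tilde\psi(\theta)e^{\mathrm ik\theta}\,d\theta/2\pi$ on every edge of (1). The exponentials combine to $\prod_ve^{\mathrm ix_v\tilde x_v}$. Summing over $x$ gives $F^\sharp\prod_v\tilde\phi_v(\tilde x_v)$. The case $F=1$ shows that (2) is normalized. ∎

In particular, $\pi_{{\rm p},v}(k)=\phi_v(k)\,\mathrm E_{\rm d}[e^{\mathrm ik\tilde x_v}/\tilde\phi_v(\tilde x_v)]\le\phi_v(k)\pi_{{\rm p},v}(0)$. Therefore

$$\pi_{{\rm p},v}(k)\le Ce^{-ck^2}\qquad\text{and}\qquad\pi_{{\rm p},v}(0)\ge c.\tag{4}$$

The next bound is a nonlinear version of van Engelenburg and Lis (2023, Lemma 2.2). Put $\|F\|^2=\sum_{x_I}F(x_I)^2\prod_{v\in I}\phi_v(x_v)$.

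**Proposition 2.** *Let $F_i$ be real functions of sets $I_i$ of at most two variables, with $F_i(-x)=-F_i(x)$. Suppose that each $I_i$ meets $I_j$ for at most $D$ indices $j$. Then*

$$\mathrm E_{\rm p}\Big[\Big(\sum_iF_i\Big)^2\Big]\le CD\sum_i\|F_i\|^2.$$

*Proof.* Since $F_i$ is odd, $F_i^\sharp=\mathrm ig_i$ with $g_i$ real. If $I_i$ and $I_j$ are disjoint, then $(F_iF_j)^\sharp=-g_ig_j$. Proposition 1 gives

$$\mathrm E_{\rm p}\Big[\Big(\sum_iF_i\Big)^2\Big]+\mathrm E_{\rm d}\Big[\Big(\sum_ig_i\Big)^2\Big]=\sum_{I_i\cap I_j\ne\emptyset}\big(\mathrm E_{\rm p}[F_iF_j]+\mathrm E_{\rm d}[g_ig_j]\big).$$

The second term on the left is nonnegative because $\pi_{\rm d}$ is a density. The right side is at most $D\sum_i(\mathrm E_{\rm p}[F_i^2]+\mathrm E_{\rm d}[g_i^2])$. Finally, $|(F_i^2)^\sharp|\le C\|F_i\|^2$, and $g_i^2\le C\|F_i\|^2$ by the Cauchy–Schwarz inequality. ∎

## 5 SIGN CLUSTERS

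Given the absolute heights $a_v=|x_v|$, the signs form a ferromagnetic Ising model. We use its random-cluster representation (Grimmett, 2006). For $e=uv$, let

$$P_e=\psi(a_u-a_v),\qquad Q_e=\psi(a_u+a_v),\qquad t_e=Q_e/P_e.$$

Where $P_e>0$, the ratio $t_e\in[0,1]$ is nonincreasing in $(a_u,a_v)$. Indeed, $-\log t_e$ is the sum of the $2\min(a_u,a_v)$ increments of $-\log\psi$ that end at $a_u+a_v$. These increments are nonnegative and nondecreasing.

Declare each edge open ($\omega_e=1$) or closed ($\omega_e=0$), and define

$$\mu(x,\omega)=\frac1Z\prod_v\phi_v(x_v)\prod_{e\text{ closed}}Q_e\prod_{e=uv\text{ open}}(P_e-Q_e)\mathbf 1[x_ux_v>0].\tag{5}$$

The marginal of $x$ is $\pi_{\rm p}$. Given $\zeta=(a,\omega)$, the open clusters with nonzero heights have independent uniform signs. We write $\leftrightarrow$ for connection by an open path, possibly of length zero.

Call $I\subseteq V\cup E$ *complete* if it contains both endpoints of each of its edges. The next statement extends the argument of Lammers and Ott (2021) to conditioning on edges. Like Proposition 4, it holds for all the tilted models.

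**Proposition 3.** *Let $I$ be complete, and let $\xi\le\xi'$ be values of $\zeta_I$ of positive probability. The law of $\zeta$ given $\xi$ is stochastically dominated by its law given $\xi'$.*

*Proof.* Let $\Xi(t)=\sum_{\sigma\in\{\pm1\}^V}\prod_{e=uv:\,\sigma_u\ne\sigma_v}t_e$. Griffiths' inequalities give two facts for $t,t'\in[0,1]^E$:

1. $\Xi(t)\Xi(t')\le\Xi(t\wedge t')\Xi(t\vee t')$.
2. As a function of $t_e$, $\Xi$ is proportional to $1+rt_e$, where $r\in[0,1]$ is nondecreasing in the other coordinates.

For $e\in I$, redefine $t_e=1-\omega_e$. Given $\xi$, the PMF of $a$ is proportional to

$$W_\xi(a)=\Xi(t)\prod_{e\notin I}P_e\prod_v2^{-\mathbf 1[a_v=0]}\phi_v(a_v).$$

We claim that, for $a$ and $a'$ consistent with $\xi$ and $\xi'$,

$$W_\xi(a)W_{\xi'}(a')\le W_{\xi'}(a\vee a')W_\xi(a\wedge a').\tag{6}$$

Assume the left side is positive. The vertex factors cancel. By fact 1, the left side does not decrease if on each edge we give the weights with the smaller ratio $t_e$ to a first Ising system and the other weights to a second. An edge now has the weights required by the right side of (6), unless it lies outside $I$ and its two pairs of endpoint heights are incomparable.

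Take such an edge, with pair $\alpha$ in the first system and $\beta$ in the second. For $r\in[0,1]$,

$$(P_\alpha+rQ_\alpha)(P_\beta+rQ_\beta)\le(P_{\alpha\vee\beta}+rQ_{\alpha\vee\beta})(P_{\alpha\wedge\beta}+rQ_{\alpha\wedge\beta}).\tag{7}$$

This holds at $r=0$ by convexity and at $r=1$ by foldability. The right side minus the left is concave in $r$, since $Q_{\alpha\vee\beta}Q_{\alpha\wedge\beta}\le Q_\alpha Q_\beta$.

By fact 2, the two systems have coefficients $r_1\le r_2$ at this edge. Apply (7) with $r=r_1$, and multiply by

$$\frac{1+r_2t_\beta}{1+r_1t_\beta}\le\frac{1+r_2t_{\alpha\wedge\beta}}{1+r_1t_{\alpha\wedge\beta}}.$$

Thus replacing $(\alpha,\beta)$ by $(\alpha\vee\beta,\alpha\wedge\beta)$ does not decrease the product of the two partition functions. The first system still has the smaller ratios, so we can treat the edges one by one. This proves (6).

The four functions theorem (Ahlswede and Daykin, 1978) now gives the domination for $a$. Given $a$ and $\xi$, the remaining edges follow a random-cluster measure with parameters $1-t_e$. That measure is stochastically increasing in these parameters and in the conditioned edges. ∎

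Generate the coordinates of $\zeta$ one at a time, each edge after its endpoints, by applying conditional quantile functions to independent uniform variables. By Proposition 3, the output is increasing in the uniforms. Harris' inequality then shows that increasing functions of $\zeta$ have nonnegative covariance.

We next need an OSSS inequality (O'Donnell et al., 2005). The proof follows Duminil-Copin et al. (2019), in the two-function form used by Hutchcroft (2020). Versions with random amplitudes appear in Gunaratnam et al. (2022) and Panagiotis and Veitch (2026).

**Proposition 4.** *Let $f$ and $g$ be $\{0,1\}$-valued functions of $\zeta$, with $f$ increasing. Suppose that a decision tree computes $g$, queries each edge only after its endpoints, and queries $a_v$ with probability $\delta_v$. Then*

$$\operatorname{Cov}(f,g)\le C\sum_v\delta_v\operatorname{Cov}(f,a_v).$$

*Proof.* Let $(U_j)$ and $(U'_j)$ be independent uniforms. Run the tree, generating its answers from $U_1,U_2,\dots$ by conditional quantiles. Let $i_1,\dots,i_T$ be its queries. Extend this order by the remaining vertices and then the remaining edges. For $0\le t\le T$, generate $\zeta^t$ in this order from

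$$U'_1,\dots,U'_t,\ U_{t+1},\dots,U_T,\ U'_{T+1},\dots$$

Both $\zeta^0$ and $\zeta^T$ have the law of $\zeta$, and $\zeta^T$ is independent of $g(\zeta^0)$. Hence

$$\operatorname{Cov}(f,g)\le\sum_t\mathrm E\big[\mathbf 1[t\le T]\,|f(\zeta^t)-f(\zeta^{t-1})|\big].$$

Fix $U_{<t}$ such that $t\le T$. This fixes $i=i_t$ and $I=\{i_1,\dots,i_{t-1}\}$. Fix also $U'_{<t}$, which fixes the common value $\xi$ of $\zeta^t$ and $\zeta^{t-1}$ on $I$. By Proposition 3, these two configurations are ordered as their $i$th coordinates are. So

$$|f(\zeta^t)-f(\zeta^{t-1})|\le\big(f(\zeta^t)-f(\zeta^{t-1})\big)\big(\zeta^t_i-\zeta^{t-1}_i\big).$$

At every later step, the coordinate and the choice of uniform are determined by earlier uniforms. Therefore $\zeta^t$ given $U_t$, and $\zeta^{t-1}$ given $U'_t$, both have the law of $\zeta$ given $\xi$. The right side thus has mean $2\operatorname{Cov}(f,\zeta_i\mid\xi)$.

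Its average over $U'_{<t}$ is at most $2\operatorname{Cov}(f,\zeta_i)$, because $\mathrm E[f\mid\zeta_I]$ and $\mathrm E[\zeta_i\mid\zeta_I]$ are increasing. We obtain $\operatorname{Cov}(f,g)\le2\sum_{i\in V\cup E}\delta_i\operatorname{Cov}(f,\zeta_i)$, where $\delta_i$ is the probability of querying $i$.

It remains to remove the edge terms. For $e=uv$ we have $\delta_e\le\min(\delta_u,\delta_v)$. Let $O=\{a_u=a_v=0\}$. This event forces $\omega_e=0$, and $\mu(O)\ge c$ by (4) and positive correlation. Proposition 3 gives $\mathrm E[f\mid\omega_e=0]\ge\mathrm E[f\mid O]$. Hence

$$\operatorname{Cov}(f,\omega_e)\le\mathrm E[f]-\mathrm E[f\mid O]=\frac{\operatorname{Cov}(f,\mathbf 1_{O^c})}{\mu(O)}\le C\operatorname{Cov}(f,a_u+a_v),$$

since $a_u+a_v-\mathbf 1_{O^c}$ is increasing. ∎

Proposition 2 bounds connection probabilities only on average, so it does not show that every cluster is small. We show instead that clusters can be taken apart by a recursion of logarithmic depth.

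Given a linear order on $V$, let $A(v)$ consist of $v$ and all $y>v$ with the following property: some neighbor of $y$ is joined to $v$ by an open path whose vertices are all smaller than $y$. This is a variant of weak reachability (Kierstead and Yang, 2003). Put

$$K(v)=\#\{u:\ a_u\ge d(u,A(v))\}.$$

Then $K(v)\ge|A(v)|$, and $K(v)$ is increasing in $\zeta$.

**Proposition 5.** *There is a deterministic order on $V$ such that $\mu(K(v)\ge k)\le Ce^{-ck}$ for all $v$ and $k$.*

*Proof.* A subscript $s$ refers to the model tilted by $e^{s\sum_va_v}$. For increasing $f$,

$$\frac{d}{ds}\mathrm E_s[f]=\sum_z\operatorname{Cov}_s(f,a_z)\ge0.\tag{8}$$

*The order.* Let $\mathcal N(y)$ consist of $y$ and its neighbors. Define

$$w_y=\#\{u:a_u\ge d(u,y)\}\ge1,\qquad\Gamma(v,y)=\mathrm E_{s_0}\big[w_vw_y\mathbf 1[\mathcal N(v)\leftrightarrow\mathcal N(y)]\big].$$

By (4) and Minkowski's inequality, $\mathrm E_{s_0}[w_y^2]^{1/2}\le C\sum_r\Delta^re^{-cr^2}$. Thus $\Gamma\le C$.

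Put $H_y=w_y\sum_{y'\in\mathcal N(y)}\operatorname{sgn}x_{y'}$. Since cluster signs are independent, $\mathrm E_{s_0}[H_vH_y]$ is nonnegative. It is at least $\Gamma(v,y)$ when $d(v,y)>2$.

For $U\subseteq V$, expand $\sum_{y\in U}H_y$ into the odd functions $\mathbf 1[a_u\ge r]\operatorname{sgn}x_{y'}$, where $y\in U$, $y'\in\mathcal N(y)$ and $d(u,y)=r$. For fixed $r$ there are at most $C\Delta^r|U|$ of them, and each has $\|F\|^2\le Ce^{-cr^2}$. Proposition 2 applies with $D=C\Delta^r$. Summing the resulting $L^2$ bounds over $r$ gives $\mathrm E_{s_0}[(\sum_{y\in U}H_y)^2]\le C|U|$.

It follows that $\sum_{v,y\in U}\Gamma(v,y)\le L|U|$ for a constant $L$ and every $U$. Each nonempty $U$ therefore contains a vertex $v$ with $\sum_{y\in U}\Gamma(v,y)\le L$. Removing such vertices one after another produces an order with

$$\sum_{y\ge v}\Gamma(v,y)\le L\qquad\text{for all }v.\tag{9}$$

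By (8) and (9), $\mathrm E_s[K(v)]\le L$ for $s\le s_0$.

*The tail.* Fix $v$ and an integer $k\ge8L$, and let $f=\mathbf 1[K(v)\ge k]$. Mark each vertex independently with probability $1/k$. Let $g$ indicate that some marked $u$ has $a_u\ge d(u,A(v))$.

For fixed marks, compute $g$ as follows. Query $a_u$ for every marked $u$. For every $y$ with $d(u,y)\le a_u$, explore the open clusters of the smaller neighbors of $y$ in the subgraph induced by $\{z:z<y\}$. This decides whether $y\in A(v)$.

An unmarked vertex $z$ is queried only if $\mathcal N(z)\leftrightarrow\mathcal N(y)$ for one of these $y$ with $y>z$. By (8) and (9), the average of $\delta_z$ over the marks is at most $(1+L)/k$. Averaging Proposition 4 over the marks gives

$$\operatorname{Cov}_s\big(f,\,1-(1-1/k)^{K(v)}\big)\le\frac Ck\,\frac{d}{ds}\mathrm E_s[f].$$

The left side is at least $(1-e^{-1}-L/k)\,\mathrm E_s[f]\ge\frac12\mathrm E_s[f]$. Integrating over $[0,s_0]$ gives $\mathrm E_0[f]\le e^{-cks_0}$. Smaller $k$ are covered by the constant $C$. ∎

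## 6 THE GIBBS SAMPLER

We return to the untilted model. Let $\mathrm E_z$ denote conditional expectation under $\pi_{\rm p}$ given all heights except $x_z$. The random-scan Gibbs sampler is $\mathsf T=\frac1n\sum_z\mathrm E_z$. Put

$$\mathcal D(F)=\sum_z\mathrm E_{\rm p}\big[(F-\mathrm E_zF)^2\big]=n\langle F,(1-\mathsf T)F\rangle.$$

Let $x^v$ be obtained from $x$ by reversing the signs on the open cluster of $v$. Let $\Omega_k$ be the event that $K(y)\le k$ for all $y$, in the order of Proposition 5. The next proof is a canonical path argument, related to the one for trees in Berger et al. (2005).

**Proposition 6.** *For every function $F$, vertex $v$ and integer $k\ge1$,*

$$\mathrm E_\mu\big[\mathbf 1_{\Omega_k}|F(x)-F(x^v)|\big]\le n^2Me^{Ck}\,\mathcal D(F)^{1/2}.$$

*Proof.* We may assume $x_v\ne0$.

*The path.* Let $D_y$ be the open cluster of $y$ in the subgraph induced by $\{z:z\le y\}$. Let $S_y=\{z>y:y\in D_z\}$, so that $S_y\cup\{y\}\subseteq A(y)$. Each open component of $D_y\setminus\{y\}$ equals $D_{y'}$, where $y'$ is its largest vertex. We call $y'$ a child of $y$. It satisfies $S_{y'}=S_y\cup\{y\}$.

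For each $y$, define deterministic functions $\ell^y_0,\dots,\ell^y_{nM}$ on $V$. Start from $\ell^y_0=d(\cdot,y)$. Add $1$ at one vertex at a time, in order of nondecreasing distance from $y$, for $M$ rounds. Each $\ell^y_i$ is 1-Lipschitz, and $\ell^y_{nM}\ge M$.

We maintain a sign vector $\sigma$, initially that of $x$. The procedure $\mathrm{Flip}(y)$ visits the configurations

$$x'=\sigma\cdot\min(a,\ell),\qquad\ell=\min\big(d(\cdot,S_y),\ \ell^y_i\big).$$

It lowers $i$ from $nM$ to $0$, calls $\mathrm{Flip}$ on each child, reverses $\sigma_y$, and raises $i$ back to $nM$. Called on the largest vertex of the cluster of $v$, it leads from $x$ to $x^v$. The step between $i$ and $i+1$ can change only one vertex $z(y,i)$, which does not depend on $(x,\omega)$.

*The congestion.* Fix $y$, $i$, and whether $i$ is being lowered or raised. We claim that, for every $x'$, the probability that $\Omega_k$ holds and the path is at $x'$ at this stage is at most $e^{Ck}\pi_{\rm p}(x')$.

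Let $S=\{\ell=0\}\subseteq A(y)$, and obtain $\omega'$ from $\omega$ by closing all edges that meet $S$. Each cluster of $\omega'$ has been reversed either entirely or not at all. So $x'$ has constant nonzero sign along the open edges of $\omega'$.

Given $\omega'$, there are at most $2^{\Delta k}$ possibilities for $\omega$. To see this, record the states of the edges at the vertices of $A(y)$, in increasing order of these vertices. Whether $z\in A(y)$ depends only on edges between vertices smaller than $z$. Each such edge has either been recorded already or is the same in $\omega$ and $\omega'$. Hence $\omega$ can be recovered from the record by scanning $V$ upward.

Now fix $\omega$, which determines $\ell$. The set

$$R=\{u:|x'_u|=\ell_u\}=\{u:a_u\ge\ell_u\}$$

contains $S$, and $|R|\le K(y)\le k$ because $\ell\ge d(\cdot,A(y))$. The configuration $x$ is determined by $x'$, the values of $a$ on $R$, and one sign.

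Only the factors of (5) that meet $R$ differ between $(x,\omega)$ and $(x',\omega')$. For vertices, (3) gives $\sum_{a_u\ge\ell_u}\phi_u(a_u)\le C\phi_u(\ell_u)$. For edges there are three cases.

- If $e$ is closed in $\omega$, then $Q'_e\ge Q_e$.
- If $e$ is open in $\omega$ and meets $S$, its new absolute heights sum to at most $1$. Its new factor is at least $\psi(1)$, and its old factor is at most $1$.
- If $e=uw$ remains open, its new gradient has modulus at most $\max(1,|a_u-a_w|)$, and both new absolute heights are positive. Thus $P'_e\ge\psi(1)P_e$ and $t'_e\le\psi(2)\le\psi(1)^2$, so $P'_e-Q'_e\ge cP_e$.

The preimages of $(x',\omega')$ therefore have total mass at most $e^{Ck}\mu(x',\omega')$. Summing over $\omega'$ proves the claim.

A step from $x'$ to $x''$ at the vertex $z$ satisfies

$$|F(x')-F(x'')|\le|F-\mathrm E_zF|(x')+|F-\mathrm E_zF|(x'').$$

By the claim, its expected contribution is at most $2e^{Ck}\mathcal D(F)^{1/2}$. There are at most $2n^2M$ stages at which a step can occur. ∎

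**Proposition 7.** *If $|F|\le1$ and $t\ge1$, then $\operatorname{Var}_{\rm p}(\mathsf T^tF)\le Cn^5M^3t^{-c}$.*

*Proof.* First consider the coordinate function $x_v$, and put $G=\mathsf T^{2t}x_v$. We have $|G|\le M$. Since the spectrum of $\mathsf T$ lies in $[0,1]$, we also have $\mathcal D(G)\le nM^2/t$. Reversing a cluster preserves $\mu$, so

$$\operatorname{Var}_{\rm p}(\mathsf T^tx_v)=\mathrm E_{\rm p}[x_vG]=\tfrac12\mathrm E_\mu\big[x_v\big(G(x)-G(x^v)\big)\big].$$

By Propositions 5 and 6, this is at most $n^3M^3e^{Ck}t^{-1/2}+CnM^2e^{-ck}$. Taking $k$ to be a small multiple of $\log(2t)$, rounded up, gives the bound $Cn^3M^3t^{-c}$.

For general $F$ we use a covariance comparison as in Newman (1980). Let $H=2\sum_vx_v$. Both $H+F$ and $H-F$ are increasing in $x$. Since $\pi_{\rm p}$ satisfies the FKG lattice condition, $\mathsf T$ preserves increasing functions, and

$$0\le\operatorname{Cov}_{\rm p}\big(\mathsf T^t(H+F),\mathsf T^t(H-F)\big)=\operatorname{Var}_{\rm p}(\mathsf T^tH)-\operatorname{Var}_{\rm p}(\mathsf T^tF).$$

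Finally, $\operatorname{Var}_{\rm p}(\mathsf T^tH)\le4n^2\max_v\operatorname{Var}_{\rm p}(\mathsf T^tx_v)$. ∎

*Proof of part (a).* Number the vertices arbitrarily. Let $\pi_j$ be the model in which the vertices $j+1,\dots,n$ are pinned to $0$. Its fields are $\kappa$-positive. Moreover, $\pi_0$ is a point mass, $\pi_n=\pi_{\rm p}$, and $\pi_{j-1}=\pi_j(\cdot\mid x_j=0)$.

By (4), the density of $\pi_{j-1}$ with respect to $\pi_j$ is at most $C$. Apply Proposition 7 to this density. By reversibility, $t$ Gibbs steps for $\pi_j$, started from $\pi_{j-1}$, end within total variation distance $C(n^5M^3t^{-c})^{1/2}$ of $\pi_j$.

The sampler starts at $x=0$ and performs these $t$ steps for $j=1,\dots,n$. The errors add, so $t=(CnM/\varepsilon)^C$ suffices. The order of Proposition 5 is never computed.

For counting, use

$$Z=\prod_{j=1}^n\frac1{\pi_j(x_j=0)}.$$

Each probability is at least $c$. Polynomially many samples estimate all of them to relative error $\varepsilon/(4n)$ with high probability. ∎

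The same samples estimate all vertex and edge marginals simultaneously, to any inverse polynomial additive error.

**Remark 1.** The bound (4) also holds for the untruncated field $e^{-mk^2}$. Truncating at $M=O(\sqrt{\log(n/\varepsilon)})$ therefore costs only $\varepsilon$. In particular, for all fixed $\beta,m>0$ and $\Delta$, there is an FPRAS for the theta series

$$\sum_{x\in\mathbb Z^V}\exp\Big(-\beta\sum_{uv\in E}(x_u-x_v)^2-m\sum_vx_v^2\Big),$$

and a polynomial-time sampler for the corresponding lattice Gaussian.

## 7 NEGATIVE DUAL FACTORS

Assume now that $\tilde\psi$ is negative somewhere. We first turn this negative value into a hidden variable with three states. We then use expanders to amplify these states into phases.

A *gadget* is a graph with $q$ distinguished terminals, in which every other vertex carries a quadratic field with strictly positive transform. Summing out the other vertices gives a function on $\mathbb Z^q$. A function is *realizable* if it is a pointwise limit of positive multiples of gadget functions.

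Realizable functions are closed under products, pointwise limits, and pinning a variable to $0$. They are also closed under convergent summation of a variable over $\mathbb Z$. For this, insert the field $e^{-mk^2}\mathbf 1[|k|\le M']$, and let first $M'\to\infty$ and then $m\to0$.

**Proposition 8.** *There is an integer $j\ge2$ such that, for all $q\ge1$ and $y>0$, the function*

$$G_y(w)=\sum_{\tau\in\{-1,0,1\}}y^{|\tau|}\prod_{i=1}^qe^{-(w_i-\tau/j)^2}$$

*is realizable.*

*Proof. Gaussian edges.* A path realizes the convolution power $\psi^{*\ell}$. We have $|\tilde\psi(\theta)|<\tilde\psi(0)$ for $\theta\notin2\pi\mathbb Z$. Fourier inversion and Laplace's method give, for fixed $k$,

$$\psi^{*\ell}(k)/\psi^{*\ell}(0)=1-k^2/(2\nu\ell)+o(1/\ell),$$

where $\nu$ is the variance of the normalized $\psi$. Taking $\lfloor2\nu J\ell\rfloor$ such paths in parallel realizes $e^{-J(h-h')^2}$ for any $J\ge0$. So $\chi_\epsilon(k)=\psi(k)e^{-\epsilon k^2}$ is a realizable edge factor for every $\epsilon\ge0$.

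*A real variable.* For $0<\alpha<1$ and $0<m\le4\epsilon$, define on $s\in\mathbb R$

$$W(s)=\sum_{h,h'\in\mathbb Z}\chi_{\epsilon-m\alpha(1-\alpha)}(h-h')\,e^{-m\alpha(h-s)^2-m(1-\alpha)(h'-s)^2}.$$

Completing the square and applying Poisson summation gives

$$W(s)=\sum_{k,h'}\chi_\epsilon(k)e^{-m(h'+\alpha k-s)^2}=\sqrt{\frac\pi m}\sum_{l\in\mathbb Z}e^{-\pi^2l^2/m}\,\tilde\chi_\epsilon(2\pi l\alpha)\cos(2\pi ls).\tag{10}$$

Let $\Phi$ be a positive multiple of a finite product of such functions and of $e^{-Bs^2}$, with $B\ge0$. Then

$$\int_{\mathbb R}\Phi(s)\prod_ie^{-(w_i-s)^2}\,ds\tag{11}$$

is realizable. Indeed, for fixed integers $h_i$,

$$\int e^{-\sum_iJ_i(h_i-s)^2}ds\ \propto\ \exp\Big(-\sum_{i<i'}\frac{J_iJ_{i'}}{\sum_lJ_l}(h_i-h_{i'})^2\Big),$$

which is a product of Gaussian edges. The factor $e^{-Bs^2}$ corresponds to a pinned $h_i$. Consequently, (11) is also realizable for any uniform limit of such $\Phi$.

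*Isolating one harmonic.* Let $l\ge1$ be the least index with $\tilde\chi_\epsilon(2\pi l\alpha)\ne0$. As $m\to0$, the function (10) is proportional to $1+\eta\,(\cos2\pi ls+o(1))$, uniformly in $s$. Here $\eta\to0$ and has the sign of that coefficient. Raising to the power $\lfloor z/|\eta|\rfloor$ yields $e^{\pm z\cos2\pi ls}$ in the limit, with the same sign, for any $z>0$.

We use this twice. For small $\epsilon$, the transform $\tilde\chi_\epsilon$ is negative at some point $2\pi\alpha$. This yields $e^{-z\cos2\pi s}$.

Next, $\min\tilde\chi_\epsilon$ is continuous in $\epsilon$ and tends to $1$ as $\epsilon\to\infty$. So it equals $0$ for some $\epsilon>0$. Let $2\pi\alpha$ be a zero of this transform. All coefficients in (10) are now nonnegative, and the first vanishes. Some coefficient with $l\geq 1$ is positive, because multiples of $\alpha$ come arbitrarily close to integers. This yields $e^{z'\cos2\pi js}$ for some $j\ge2$ and all $z'>0$.

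*Three states.* Take $\Phi(s)\propto\exp(z'\cos2\pi js-z\cos2\pi s-Bs^2)$. As $z'\to\infty$, the normalized integral (11) becomes a sum over $s=\tau/j$ with $\tau\in\mathbb Z$. For large $z$, put $B/j^2=2z\sin^2(\pi/j)-\log y$. The weight of $\tau$ is then proportional to

$$y^{\tau^2}\exp\big(2z[\sin^2(\pi\tau/j)-\tau^2\sin^2(\pi/j)]\big).$$

The bracket vanishes for $|\tau|\le1$. For $|\tau|\ge2$ it is at most a negative constant times $\tau^2$. Letting $z\to\infty$ gives $G_y$. ∎

A gadget of constant size realizes $G_y$ only up to a constant error. We control these errors by a polymer expansion on expanders, as in Jenssen et al. (2020). The use of gadgets with balanced phases follows Goldberg and Jerrum (2012). Below, $c$ and $C$ depend only on $\psi$.

*Proof of part (b).* Let a bipartite graph have parts $U_1,U_2$ and $n$ vertices, and let $\varepsilon$ be the required accuracy.

*Step 1: an auxiliary graph.* Put $U=U_1\cup U_2\cup\{o\}$. For each $u\in U$, take a *block*, which is a cubic graph on $N$ vertices from an explicit family with edge expansion $h_0>0$. Join the blocks by a matching of *links*:

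- $R=\lceil C(n+\log(1/\varepsilon))\rceil$ links for each edge of the bipartite graph;
- $R'=\lceil C'nR\rceil$ links between each $u\ne o$ and $o$, where $C'$ is a large constant.

Call the resulting graph $\mathcal H$. Take $N$ to be a sufficiently large polynomial in $n/\varepsilon$. In particular, there are at most $N^{1/2}$ link endpoints.

Let $k=\lfloor\frac14\log_4N\rfloor$. A ball of radius $k$ in a block has at most $N^{1/4}$ vertices. We can therefore place the link endpoints in each block at pairwise distance greater than $k$. Call a vertex *remote* if its distance from every link endpoint exceeds $k$. Block $u$ has $N_u\ge N/2$ remote vertices.

*Step 2: the height model.* A *port* is a vertex with the field $(\lambda,1,\lambda)$ on $\{-1,0,1\}$, where $\lambda\in[1/8,3/8]$. This field is quadratic, and its transform is at least $1/4$.

Replace each vertex of $\mathcal H$ by a gadget whose terminals are ports. Two gadgets share $r$ ports along a block edge and one port along a link. Each gadget also has one private port. All ports have $\lambda=1/4$, except that the private ports of remote vertices in block $u$ have a value $\lambda_u$ chosen below.

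By Proposition 8, we can choose gadgets whose functions, on the values of their ports, are proportional to $G_y\cdot(1+\rho)$ with $0\le\rho\le\rho_0$. The constant $\rho_0$ can be as small as we wish. The function $\rho$ is invariant under global sign reversal.

Summing over a shared port gives the kernel

$$\Lambda_0(\tau,\tau')=\sum_{|w|\le1}4^{-|w|}e^{-(w-\tau/j)^2-(w-\tau'/j)^2}.$$

Put $\Lambda(\tau,\tau')=\Lambda_0(\tau,\tau')/\sqrt{\Lambda_0(\tau,\tau)\Lambda_0(\tau',\tau')}$. Its diagonal entries are $1$. By the strict Cauchy–Schwarz inequality, its other entries lie in $(0,\Lambda_*]$ for some $\Lambda_*<1$.

A private port contributes $e^{-\tau^2/j^2}(1+2\lambda e^{-1}\cosh(2\tau/j))$. For each of the two gadget arities, choose $y$ to cancel the dependence on $\tau$ of the diagonal normalizations and of this contribution at $\lambda=1/4$. The remaining vertex weight is proportional to $e^{b(\lambda)|\tau|}$, where $b$ is strictly increasing and $b(1/4)=0$.

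Expanding $\prod_z(1+\rho_z)$, we obtain

$$Z=Z_0\sum_{\tau}\ \sum_{Y\subseteq V(\mathcal H)}\ \prod_ze^{b(\lambda_z)|\tau_z|}\prod_{\text{block edges}}\Lambda^r\ \prod_{\text{links}}\Lambda\ \cdot\ \mathrm E_\tau\Big[\prod_{z\in Y}\rho_z\Big].\tag{12}$$

Here $Z_0$ is explicit, and $\lambda_z$ is the parameter of the private port at $z$. Under $\mathrm E_\tau$ the ports are independent, and the law of each depends only on its field and the adjacent values of $\tau$.

*Step 3: phases.* Fix $\sigma\in\{-1,0,1\}^U$. A vertex $z$ of block $u$ is *wrong* if $\tau_z\ne\sigma_u$. It is a *defect* if it is wrong or belongs to $Y$. A *polymer* $\gamma$ is a connected component of defects, together with the restrictions of $\tau$ and $Y$ to it.

Relative to the term without defects, a term of (12) is a product of nonnegative polymer weights $w(\gamma)$. Call $\gamma$ *admissible* if it has at most $2N/3$ wrong vertices in each block. If an admissible polymer has $\ell$ wrong vertices, expansion gives

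$$w(\gamma)\le C_1^{|\gamma|}\,\Lambda_*^{\,rh_0\ell/2}\,\rho_0^{|Y\cap\gamma|},$$

where $C_1$ is independent of $r$ and $\rho_0$. Choosing $r$ large and then $\rho_0$ small, we get $w(\gamma)\le\delta^{|\gamma|}$ for any prescribed constant $\delta>0$.

Let $Z_\sigma$ be the sum of the terms of (12) all of whose polymers are admissible. We use the theorem of Kotecký and Preiss (1986) in the following form. For each $\eta>0$, if $\delta$ is small enough, the logarithm of the polymer partition function equals its cluster expansion $\sum_{\mathcal C}\varphi(\mathcal C)$, and

$$\sum_{\mathcal C\ni z}|\varphi(\mathcal C)|\,4^{8\|\mathcal C\|}\le\eta\qquad\text{for every }z.\tag{13}$$

A cluster $\mathcal C$ is a multiset of polymers with connected union and total size $\|\mathcal C\|$. Its term $\varphi(\mathcal C)$ is a combinatorial coefficient times the product of their weights. All terms with $\|\mathcal C\|\le k$ can be computed in time $|V(\mathcal H)|^{O(1)}e^{O(k)}$ (Helmuth et al., 2020).

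Every term of (12) occurs in some $Z_\sigma$: take $\sigma_u$ to be a most frequent value of $\tau$ in block $u$. Conversely, a term has fewer than $N/2$ defects in every block for at most one $\sigma$.

In the polymer model for $\sigma$, the probability that given polymers are all present is at most the product of their weights. By (13), the number $D$ of defects in a given block satisfies

$$\mathrm E[e^D]\le\prod_{\gamma\text{ meeting the block}}\big(1+w(\gamma)e^{|\gamma|}\big)\le e^{\eta N}.$$

For $\eta\le1/4$, Markov's inequality gives

$$\big(1-|U|e^{-N/4}\big)\sum_\sigma Z_\sigma\le Z\le\sum_\sigma Z_\sigma.\tag{14}$$

*Step 4: the interaction between phases.* By (13), discarding clusters of size greater than $k$ changes $\log Z_\sigma$ by at most $|U|/N$. A remaining cluster without a link endpoint lies in one block. A remaining cluster with a link endpoint meets no other link and no remote vertex. Using invariance under $\sigma\mapsto-\sigma$, we obtain

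$$\log Z_\sigma=A+\sum_uB_u(\lambda_u)|\sigma_u|+\sum_{\text{links }e=uv}\Theta_e(\sigma_u,\sigma_v)\pm|U|/N.\tag{15}$$

All these terms are computable in polynomial time. The number $A$ does not depend on $\sigma$. The functions $\Theta_e$ do not depend on the $\lambda_u$. Moreover, (13) gives

$$|B_u(\lambda)-N_ub(\lambda)|\le2\eta N,\qquad|\Theta_e-\log\Lambda|\le2\eta.$$

Fix $\eta$ small in terms of $b$ and $\Lambda$, neither of which depends on $r$ or $\rho_0$. Then $B_u(1/8)\le-cN$ and $B_u(3/8)\ge cN$. Also, every diagonal entry of $\Theta_e$ exceeds every off-diagonal entry by at least $c$.

This choice fixes $\delta$, $r$, $\rho_0$ and the two gadgets, independently of the instance. Hence it fixes $\Delta$ and $\kappa$.

*Step 5: counting independent sets.* Set $\lambda_o=3/8$. The link terms total $O(N^{1/2})$, so the phases with $\sigma_o=0$ contribute a fraction at most $e^{-cN}$ of the sum. By symmetry we may take $\sigma_o=1$ and multiply by $2$.

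For $u\ne o$, changing $\sigma_u$ from $-1$ to $1$ increases (15) by at least $cR'-CnR\ge R$. So the phases containing a $-1$ contribute a fraction at most $ne^{-R}$.

On the remaining phases, all $\sigma_u\in\{0,1\}$, and the link terms have the form

$$A'+\sum_{u\ne o}\beta_u\sigma_u-\sum_{uv}J_{uv}\,\sigma_u(1-\sigma_v).$$

The last sum is over the edges of the bipartite graph, with $u\in U_1$ and $v\in U_2$. The coefficients are computable, with $J_{uv}\ge cR$ and $|\beta_u|\le CN^{1/2}$.

For each $u\ne o$, find a rational $\lambda_u$ with $|B_u(\lambda_u)+\beta_u|\le1/N$ by bisection. This takes polynomial time because $B_u$ is $O(N)$-Lipschitz. Indeed, the derivative of $w(\gamma)$ in $\lambda_u$ is $O(|\gamma|\,w(\gamma))$, and (13) applies.

Combining (14) and (15), and taking the constants in $R$ and $N$ large, we get

$$Z=(1\pm\varepsilon/4)\;2e^{A+A'}\sum_{\sigma\in\{0,1\}^{U_1\cup U_2}}\exp\Big(-\sum_{uv}J_{uv}\,\sigma_u(1-\sigma_v)\Big).$$

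A summand equals $1$ exactly when $\{u\in U_1:\sigma_u=1\}\cup\{v\in U_2:\sigma_v=0\}$ is an independent set. The other summands total at most $2^ne^{-cR}\le\varepsilon/4$. One approximation of $Z$ therefore approximates the number of independent sets. ∎

**Remark 2.** Section 7 uses only that $\psi$ is even and nonnegative, is positive at $0$ and $1$, and has a finite second moment. In particular, (b) also covers uniformly weighted Lipschitz functions, for which $\lambda=1$.

## 8 CONCLUSION

For foldable convex interactions, the sign of the dual edge factor gives a complete dichotomy. A nonnegative factor bounds primal covariances through the local mapping, and this leads to polynomial-time inference at every temperature. A single negative value, however small, allows graphs of bounded degree to encode #BIS.

The algorithm requires a positive field and bounded degree, and the exponent of its running time depends on $\psi(1)$, $\Delta$ and $\kappa$. We have not settled the zero-field case, nor the case of convex interactions that have a nonnegative transform but are not foldable.
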